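\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\qu}{q_{\mathrm u}}
\newcommand{\Zac}{Z_{\mathrm{ac}}}
\newcommand{\plow}{\check p}
\newcommand{\pup}{\hat p}

\title{Correctness through Noise: A Short Proof for\\
Interval Abstractions of Linear Gaussian Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the correctness theorem of Cauchi, Laurenti,
Lahijanian, Abate, Kwiatkowska, and Cardelli. The theorem says that the
probability bounds computed on an \emph{interval Markov decision process}
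(IMDP) hold for the \emph{stochastic hybrid system} (SHS) that it abstracts.
The setting is theirs: discrete-time linear dynamics, nondegenerate Gaussian
noise, a compact domain, a discretization that respects the regions of
interest, and a co-safe or bounded temporal logic formula. We let the formula's
automaton read the label of the initial state, a necessary step that their
printed bounds omit. The proof is one application of a maximum principle.
Because the noise can drive the system out of the domain at every step, the
largest violation of the bounds is at most a proper fraction of itself, and is
therefore zero. The argument (i) treats both bounds and all horizons at once,
(ii) needs no induction on the horizon and no theory of stochastic games, and
(iii) allows any breaking of ties between optimal actions.
\end{abstract}

\section{Introduction}

\emph{Stochastic hybrid systems} (SHS) combine discrete modes with noisy
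continuous dynamics, and they are a common model for controlled systems whose
failures are costly. Controllers for them are often designed on a finite model,
such as an \emph{interval Markov decision process} (IMDP)
\cite{givan,lahijanian}. Such a design needs a theorem that carries its
guarantee back to the continuous system. For switched linear systems with
Gaussian noise, this is the main theorem of Cauchi et al.\
\cite[Theorem~2]{cauchi}.

Several arguments for results of this kind are known. The one in \cite{cauchi}
compares the Bellman equation of the SHS with that of the IMDP, and leaves
implicit why the comparison passes from the equations to their solutions.
Later work uses dynamic programming and induction on the horizon
\cite{unifying,mathiesen}. For an unbounded horizon, this route must also pass
to the limit and show that one stationary strategy attains the limiting value.
Gracia et al.\ \cite{gracia} do so for a wider class of models, with a dedicated
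procedure for extracting the strategy. Another route compares the path laws of
the system and of the abstraction \cite{meng}. To reach the computed bounds, it
still needs to identify the Bellman solutions with optimal probabilities over
adversaries.

This paper removes these steps in the setting of \cite{cauchi}, which has
nondegenerate Gaussian noise, a compact domain, and cells that respect the
regions of interest. We (i) consider the distance from the true satisfaction
probability to the claimed interval, (ii) observe that it is at most its own
average after one step, and (iii) conclude that it vanishes, because each step
leaves the domain with probability bounded away from zero. The result is the
full theorem, for both logics and both bounds, with one correction to the
starting state of the automaton (Section~\ref{sec:cs1}). We also (iv) give a
direct proof of the other theorem of \cite{cauchi}, which locates the extrema
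of the transition probabilities. The two proofs are independent.

The principle behind (iii) is classical. A positive stopping probability gives
a contraction in Shapley's stochastic games \cite{shapley}, and a similar
mechanism underlies stochastic shortest path problems \cite{bt}. The closest
work is that of Tkachev and Abate \cite{tkachev}, who use contractivity to
obtain uniqueness and error bounds for reach-avoid equations on general state
spaces. One-step inequalities like ours are also familiar from barrier
certificates \cite{unifying,xue}. Our contribution is to notice that this
principle, applied to a single function, proves the whole correctness theorem.
We have not seen the theorem proved in this way.

\section{Problem Formulation}

We recall the system, the specifications, and the probability to be bounded.

\subsection{Stochastic Hybrid Systems}

\begin{definition}[SHS]\label{def:shs}
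A linear SHS $\Hs$ has a finite set of modes $A$ and the state space
$S=A\times\R^m$. If mode $a$ is selected at a state $s$ with continuous
component $x$, the next state is
\[
  s'=\big(a,\;F(a)x+G(a)w\big).
\]
Here $F(a)$ and $G(a)$ are matrices, and $w$ is a centered Gaussian vector drawn
independently at each step. The covariance of $G(a)w$ is positive definite for
every $a$.
\end{definition}

The last condition is in force in \cite{cauchi}, where the transition kernel
\[
  T(B\mid x,a)=\Pr\big(F(a)x+G(a)w\in B\big)
\]
is defined by its Gaussian density. A \emph{switching strategy} $\sigma_\Hs$
selects the mode as a measurable function of the path so far.

Fix a compact set $X\subset\R^m$ and closed regions of interest
$R=\{r_1,\dots,r_n\}$ inside $X$, and put $r_{n+i}=X\setminus r_i$. The
\emph{label} of $s=(a,x)$ is the set of atomic propositions
$L(s)=\{p_i: x\in r_i,\ 1\le i\le 2n\}$.

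\subsection{Temporal Logic Specifications}

Let $\varphi$ be a formula over $p_1,\dots,p_n$ in co-safe linear temporal logic
(csLTL) or in bounded linear temporal logic (BLTL). Push its negations down to
the atoms, unfolding bounded operators if necessary, and replace $\neg p_i$ by
$p_{n+i}$. Call the result $\bar\varphi$. A finite word is \emph{good} if all
its infinite continuations satisfy $\bar\varphi$. The good words are the
language of a deterministic finite automaton \cite{kv}. We write $Z$ for its
states, $z_0$ for its initial state, $\tau$ for its transition function, and
$\Zac$ for its accepting states. Our proof works for any such automaton,
whatever its language.

\subsection{Problem Statement}

As in \cite[Sections 2.3 and 6]{cauchi}, a path $s_0s_1\dots$ \emph{satisfies}
$\varphi$ if, for some $k$, the states $s_0,\dots,s_k$ lie in $A\times X$ and
the automaton accepts $L(s_0)\cdots L(s_k)$. The probability of this event under
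$\sigma_\Hs$ is $P(\varphi\mid s_0,X,\sigma_\Hs)$.

\begin{problem}[Correctness]
Show that, for the switching strategy synthesized on the abstraction, this
probability lies between the bounds computed on the abstraction.
\end{problem}

\subsection{Overview of Proposed Approach}

We use one fact about each of three objects. The abstraction contains the true
one-step distributions (Section~\ref{sec:abs}). The bounds satisfy one-step
inequalities (Section~\ref{sec:syn}). The system stays in $X$ with probability
at most some $\rho<1$ at each step. Section~\ref{sec:cor} states the main
theorem, and Appendix~\ref{app} contains the proofs.

\section{Preliminaries}

\begin{definition}[IMDP]
An IMDP $\I$ consists of a finite set of states $Q$, a finite set of actions
$A$, a labeling of $Q$, and functions
$\check P,\hat P:Q\times A\times Q\to[0,1]$. A probability distribution $\gamma$
on $Q$ is \emph{feasible} for $(q,a)$ if
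$\check P(q,a,q')\le\gamma(q')\le\hat P(q,a,q')$ for all $q'$. The set of these
distributions is $\Gamma_q^a$.
\end{definition}

Section~\ref{sec:comp} also uses Farkas' lemma \cite{schrijver}: if
$g^Th\le0$ for every vector $h$ with $\bar Hh\le0$, then $g=\bar H^T\mu$ for
some $\mu\ge0$.

\section{SHS Abstraction as an IMDP}\label{sec:abs}

\textbf{States.}
For each mode $a$, divide $X$ into a finite set $Q^a$ of full-dimensional
polytopes, called cells, with disjoint interiors. The states of $\I$ are the
cells of all modes and a sink $\qu$, which represents $S\setminus(A\times X)$.
Let $J:S\to Q$ be any Borel map that sends $(a,x)$ to a cell of $Q^a$ containing
$x$, or to $\qu$ if $x\notin X$.

\textbf{Actions and transition probabilities.}
The actions are the modes. For a cell $q$ and for $q'\in Q^a\cup\{\qu\}$, set
\[
  \check P(q,a,q')=\min_{x\in q}T(q'\mid x,a),\qquad
  \hat P(q,a,q')=\max_{x\in q}T(q'\mid x,a),
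\]
where $\qu$ is read as $\R^m\setminus X$. Both bounds are zero for cells $q'$ of
other modes, and $\qu$ is absorbing. Cell boundaries have probability zero, so
the construction gives, for all $s\in A\times X$,
\begin{equation}\label{eq:feas}
  \text{the law of $J(s')$, after selecting $a$ at $s$, belongs to }
  \Gamma_{J(s)}^a .
\end{equation}
Nothing else about the intervals is needed, so wider ones may be used.

\textbf{Labels.}
The discretization \emph{respects} $R$ if each of $r_1,\dots,r_n$ is a union of
cells in every mode. All interior points of a cell $q$ then have the same label,
which we call $L(q)$. We put $L(\qu)=\emptyset$. Almost surely,
$L(J(s_k))=L(s_k)$ for every $k\ge1$.

\section{Computation of the IMDP}\label{sec:comp}

This section is not needed for the main theorem. In \cite{cauchi}, the cells of
mode $a$ are chosen to be boxes in linear coordinates in which $G(a)w$ is
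standard normal. The noise coordinates are then independent. Hence the
probability of landing in the box $\prod_i[v_l^{(i)},v_u^{(i)}]$, where
$v_l^{(i)}<v_u^{(i)}$, is
\[
  f(y)=\prod_{i=1}^m\int_{v_l^{(i)}-y^{(i)}}^{v_u^{(i)}-y^{(i)}}\psi(t)\,dt ,
\]
with $\psi$ the standard normal density and $y$ the mean $F(a)x$ in these
coordinates. As $x$ ranges over a cell, $y$ ranges over a polytope.

\begin{theorem}\label{th:kkt}
Let $Y=\{y:Hy\le b\}$ be a nonempty bounded polytope, and let $c=(v_l+v_u)/2$.
\begin{enumerate}
\item[(i)] The point $c$ is the unique maximizer of $f$ on $\R^m$.
\item[(ii)] If $c\notin Y$, every maximizer $y$ of $f$ on $Y$ lies on the
boundary of $Y$ and satisfies $\nabla f(y)=\bar H^T\mu$ for some $\mu\ge0$,
where $\bar H$ consists of the rows of $H$ active at $y$.
\item[(iii)] Every minimizer of $f$ on $Y$ is a vertex of $Y$.
\end{enumerate}
\end{theorem}

These are Conditions 1, 3, and 2 of \cite[Theorem~1]{cauchi}, so that theorem
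follows and its Condition~4 is never needed. The proof rests on the classical
fact that the mean of a truncated normal distribution moves with the truncation
window. Log-concavity of $f$ was obtained in \cite{cauchi} from Pr\'ekopa's
theorem, and Adams et al.\ \cite[Lemma~1]{adams} observed that the minimum is
attained at a vertex.

\section{Strategy Synthesis as a Game}\label{sec:syn}

Synthesis takes place on $Q\times Z$. The controller chooses an action and an
opponent chooses a feasible distribution. Call $(q,z)$ \emph{pending} if
$q\ne\qu$ and $z\notin\Zac$. A \emph{value function} is a map
$u:Q\times Z\to[0,1]$ whose values at the other pairs are
\[
  u(\qu,z)=0\quad\text{for all } z,\qquad
  u(q,z)=1\quad\text{for } q\ne\qu,\ z\in\Zac .
\]
Its average after one step from automaton state $z$ is
\[
  \langle\gamma,u\rangle_z=\sum_{q'\in Q}\gamma(q')\,
  u\big(q',\tau(z,L(q'))\big).
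\]
The algorithm of \cite{cauchi} produces value functions $\plow,\pup$ and a
strategy $\sigma^*:Q\times Z\to A$ such that, at every pending pair,
\begin{equation}\label{eq:bellman}
  \plow(q,z)=\max_{a\in A}\,\min_{\gamma\in\Gamma_q^a}
     \langle\gamma,\plow\rangle_z,\qquad
  \pup(q,z)=\max_{\gamma\in\Gamma_q^{\sigma^*(q,z)}}
     \langle\gamma,\pup\rangle_z ,
\end{equation}
and $\sigma^*(q,z)$ attains the maximum over $a$. The right-hand sides are
monotone and continuous in the value function, so iterating from zero on the
pending pairs converges to solutions. We will use only the following immediate
consequence of \eqref{eq:bellman}: at every pending pair,
\begin{equation}\label{eq:ineq}
  \plow(q,z)\le\langle\gamma,\plow\rangle_z
  \quad\text{and}\quad
  \pup(q,z)\ge\langle\gamma,\pup\rangle_z
  \qquad\text{for all }\gamma\in\Gamma_q^{\sigma^*(q,z)} .
\end{equation}

\begin{remark}
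In \cite{cauchi}, the automaton keeps running at $\qu$, where it reads
$\emptyset$. This gives the same values, because reading $\emptyset$ never
causes acceptance. Indeed, $\bar\varphi$ has no negations, so enlarging the
letters of a word preserves satisfaction. If $\xi\emptyset$ is good, then
$\xi\emptyset\emptyset\cdots$ satisfies $\bar\varphi$, hence so does every
continuation of $\xi$, and $\xi$ was already good. The empty word is not good,
since $\emptyset\emptyset\cdots$ does not satisfy $\bar\varphi$.
\end{remark}

\section{Correctness}\label{sec:cor}

The \emph{refinement} $\sigma_\Hs^*$ of $\sigma^*$ runs the automaton beside
the system,
\[
  \zeta_0=\tau\big(z_0,L(s_0)\big),\qquad
  \zeta_{k+1}=\tau\big(\zeta_k,L(J(s_{k+1}))\big),
\]
and selects the mode $\sigma^*(J(s_k),\zeta_k)$ at time $k$.

\begin{theorem}\label{th:main}
Let $\Hs$ be an SHS as in Definition~\ref{def:shs}, let $X$ be compact, and let
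$\varphi$ be a csLTL or BLTL formula. Let $\I$ be the abstraction of
Section~\ref{sec:abs} for a discretization that respects $R$. Let
$\plow,\pup$ be any value functions solving \eqref{eq:bellman}, with $\sigma^*$
any choice of maximizing actions. Then, for every $s_0\in S$ and $q_0=J(s_0)$,
\[
  P(\varphi\mid s_0,X,\sigma_\Hs^*)\in
  \big[\,\plow(q_0,\zeta_0),\ \pup(q_0,\zeta_0)\,\big].
\]
The same holds for any $\sigma^*:Q\times Z\to A$ and any value functions that
satisfy \eqref{eq:ineq}.
\end{theorem}

The first assertion is \cite[Theorem~2]{cauchi}, with the automaton started
after the initial label. If $s_0$ lies in several cells of its mode, any of them
can serve as $q_0$, since $J$ is arbitrary there.

\begin{remark}
The second assertion makes it safe to stop the lower iteration early. Let
$u_0\le u_1\le\cdots$ be the iterates for $\plow$, and let $\sigma^*$ choose
maximizing actions against $u_k$. Since $u_k\le u_{k+1}$, the function $u_k$
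satisfies the first inequality in \eqref{eq:ineq}. The value function equal to
$1$ on all pending pairs satisfies the second. So the refinement of this
stationary strategy satisfies $\varphi$ with probability at least
$u_k(q_0,\zeta_0)$.
\end{remark}

\section{Case Studies}

Two small examples explain the form of Theorem~\ref{th:main}.

\subsection{Case Study 1 - The initial label}\label{sec:cs1}

The bounds printed in \cite{cauchi} are evaluated at $(q_0,z_0)$, although the
product reads a label only on entering a state. Taken literally, this skips
$L(s_0)$, and the statement fails. Let $\varphi=p_1$ and let $s_0$ lie in $r_1$.
The satisfaction probability is $1$. But $(q_0,z_0)$ is pending, so with
$a=\sigma^*(q_0,z_0)$ we have
\[
  \pup(q_0,z_0)\le1-\check P(q_0,a,\qu)<1 .
\]
Nothing is lost by the correction, because our proof covers every starting
state of the automaton. In particular, the values at $(q_0,z_0)$ bound the
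probability of acceptance when the automaton starts reading at time $1$.

\subsection{Case Study 2 - Modes without noise}

Take $X=[-1,1]$, $r_1=[-\frac12,\frac12]$, and the formula ``eventually
$p_1$''. Use as cells $r_1$ and the two half-open intervals beside it. Consider
two noiseless modes, $x'=x$ and $x'=0$, which Definition~\ref{def:shs} excludes.
The second mode gives $\plow=1$ on all cells. The first mode then also attains
the maximum in \eqref{eq:bellman}, yet using it forever from $x=1$ never
satisfies the formula. This familiar obstruction is the reason that general
treatments must extract the strategy with care \cite{gracia}. Gaussian noise on
a compact domain rules it out.

\section{Conclusions}

For linear SHS with nondegenerate Gaussian noise on a compact domain, and for
discretizations that respect the regions of interest, the correctness of IMDP
synthesis follows from one use of the maximum principle. The argument needs a
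uniform chance of leaving the domain, so it does not replace the longer proofs
for systems that lack one, as may happen with bounded noise.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{th:kkt}}

\begin{proof}
Each factor of $f$ has the form $g(y)=\int_\alpha^\beta\psi$, with $y$ a scalar,
$\alpha=v_l-y$, and $\beta=v_u-y$. Since $\psi'(t)=-t\psi(t)$, we have
$g'=\psi(\alpha)-\psi(\beta)=\int_\alpha^\beta t\psi(t)\,dt$. Thus $\eta=g'/g$
lies in $(\alpha,\beta)$, and
\[
  (\log g)''=\frac{g''-\eta g'}{g}
  =-\frac{(\eta-\alpha)\psi(\alpha)+(\beta-\eta)\psi(\beta)}{g}<0 .
\]
Also $g'=0$ when $\alpha=-\beta$. So $\log f$ is strictly concave and $c$ is its
only critical point, which proves (i). A point of $Y$ that is not a vertex is
the midpoint of two other points of $Y$, and $f$ is strictly smaller at one of
them. This proves (iii).

In (ii), $y\ne c$ gives $\nabla f(y)\ne0$, so $y$ is on the boundary. If
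$\bar Hh\le0$, then $y+\varepsilon h\in Y$ for small $\varepsilon>0$, so
$\nabla f(y)^Th\le0$. Farkas' lemma now gives $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Choose $d$ with $\|x'-F(a)x\|\le d$ for all $x,x'\in X$ and $a\in A$. Gaussian
noise is unbounded, so from any point of $X$ the next step stays in $X$ with
probability at most
\[
  \rho=\max_{a\in A}\Pr\big(\|G(a)w\|\le d\big)<1 .
\]

Under $\sigma_\Hs^*$, the pairs $(s_k,\zeta_k)$ form a time-homogeneous Markov
chain on $S\times Z$. Let $V(y)$ be the probability that this chain, started at
$y=(s,z)$, reaches $(A\times X)\times\Zac$ before leaving $(A\times X)\times Z$.
The automaton almost surely reads the true labels, so
$V(s_0,\zeta_0)=P(\varphi\mid s_0,X,\sigma_\Hs^*)$. Identify $y$ with $(J(s),z)$
when evaluating $\plow$ and $\pup$, and define the violation
\[
  e=\max\{\plow-V,\ V-\pup,\ 0\},\qquad M=\sup e\le1 .
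\]

If $y$ is not pending, then $V$, $\plow$, and $\pup$ agree at $y$, so $e(y)=0$.
If $y$ is pending and $y'$ is its random successor, then
\[
  V(y)=\E\,V(y'),\qquad
  \plow(y)\le\E\,\plow(y'),\qquad
  \pup(y)\ge\E\,\pup(y').
\]
The equality is the Markov property. The inequalities are \eqref{eq:ineq} with
$\gamma$ the law of $J(s')$, which is feasible by \eqref{eq:feas}. Subtracting
gives $e(y)\le\E\,e(y')$. Since $e(y')=0$ whenever the step leaves $X$,
\[
  e(y)\le\E\,e(y')\le\rho M .
\]
Hence $M\le\rho M$, so $M=0$. That is, $\plow\le V\le\pup$ on all of
$S\times Z$.
\end{proof}

\end{document}
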